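# Cumulant Generating Function and Tails of von Neumann Entropy over Bures-Hall Random States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the von Neumann entropy of a bipartite system of subsystem dimensions $m\le n$ over the Bures-Hall ensemble, for which exact formulas of the first three cumulants are known. We treat all orders together, for large dimensions with $m/n$ bounded away from zero, including $m=n$. The main result is an explicit formula, with bounded error, for the cumulant generating function. It holds on a complex disc of asymptotically maximal radius and on a segment of the positive axis. We obtain an estimate of every cumulant, the growth rate of the cumulants in their order, and moderate deviation probabilities with vanishing relative error, in which the skewness is the first correction. We also find the exponential rates of both tails away from the endpoints of the support. The lower tail ceases to be Gaussian at an explicit distance of order $1/\ln m$ from the mean. The proofs rest on a complex change of variables and a convexity property of the ensemble.

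## 1 Introduction

The Bures-Hall ensemble [1,2,3] is a standard model of generic entanglement. For a bipartite system of subsystem dimensions $m\le n$, the eigenvalues of the smaller reduced density matrix have a density proportional to

$$
\delta\Big(1-\sum_{i=1}^m\lambda_i\Big)\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\prod_{i=1}^m\lambda_i^{\alpha},\qquad \alpha=n-m-\frac12 .\tag{1}
$$

Entanglement is measured by the von Neumann entropy

$$
S=-\sum_{i=1}^m\lambda_i\ln\lambda_i\in[0,\ln m].
$$

Its cumulants $\kappa_k$ are the derivatives at the origin of $K(s)=\ln\mathbb E\,e^{sS}$. We write $X=(S-\kappa_1)/\sqrt{\kappa_2}$ for the standardized entropy, $\gamma_1=\kappa_3/\kappa_2^{3/2}$ for the skewness, and

$$
a=n-m,\qquad b=\frac an,\qquad d=mn-\frac{m^2}{2}=\frac{n^2-a^2}{2}.
$$

The mean was conjectured in [3] and proved in [4], and the variance was found in [5], where a Gaussian limit of $X$ was conjectured. Wei, Huang and Wei [6] then proved

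$$
\kappa_3=\psi_2(d+1)+a_1\psi_2\big(n+\tfrac12\big)+a_2\psi_1\big(n+\tfrac12\big),\tag{2}
$$

where $\psi_k$ are polygamma functions and $a_1,a_2$ are explicit rational functions of $m,n$. With $\phi$ the standard Gaussian density, they proposed

$$
\phi(x)\Big(1+\frac{\gamma_1}{6}(x^3-3x)\Big)\tag{3}
$$

as an approximate density of $X$ and tested it numerically. Recurrences for spectral moments have since given new proofs of the mean formula [7,8]. Cumulants of any order can be generated for the Hilbert-Schmidt ensemble [9], and the corresponding Bures-Hall problem is listed as open in [10].

A finite number of cumulants determines neither the tails of $S$ nor the accuracy of (3). The closest work on tails uses the Coulomb gas saddle-point method. For the Hilbert-Schmidt ensemble, Nadal, Majumdar and Vergassola [11] studied Rényi entropies and their von Neumann limit, and Facchi et al. [12] studied the von Neumann entropy at $m=n$. Borot and Nadal [13] studied the purity of Bures states through the $O(1)$ matrix model. These works found three regimes: a gap at the origin, a hard edge, and a detached largest eigenvalue. That picture guides our analysis, and the Hilbert-Schmidt analogue of the logarithmic term in (12) below appears in [12].

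In this work we determine $K(s)$ itself, with error bounds. The results are asymptotic and require $m/n$ to stay away from zero. We do not give finite-size closed forms beyond (2).

Section 2 states the results and describes the difficulties. Section 3 contains the calculation. Four technical steps are carried out in Appendices A to D.

## 2 Main Results and Difficulties at the Spectral Edges

### 2.1 Cumulant generating function and tail formulas

Fix $c_0,\varepsilon\in(0,1/2]$. Throughout, we assume that

$$
c_0n\le m\le n\tag{4}
$$

and that $n$ is large. The threshold on $n$, the positive constants $c,C,\delta$, and the constants in $O(\cdot)$ and $\asymp$ depend only on $c_0$ and $\varepsilon$. We decrease $\delta$ finitely many times without comment. Note that $d\asymp n^2$.

Define $v=v(s)$ by $v(0)=0$ and

$$
v=s\,g(v),\qquad g(v)=\frac{(m-v)(2n-m-v)}{(n-v)(2d-v^2)}.\tag{5}
$$

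By homogeneity and the implicit function theorem, $v$ is analytic for $|s|\le\delta d$. It continues along the positive axis, because $v/g(v)$ increases on $[0,m)$ (see Section 3.1). If $m<n$, this defines $v$ for all $s\ge0$. If $m=n$, then $s=v(n+v)$, and we set $v=n$ for $s\ge2n^2$. Define $\Lambda$ by $\Lambda(0)=0$ and

$$
\Lambda'(s)=\ln\frac{2d-v^2}{2(n-v)}-\frac{v^2}{2s},\qquad\text{so that}\qquad\Lambda''(s)=\frac{v^2}{2s^2}.\tag{6}
$$

For $m=n$ the first fraction is read as $(n+v)/2$.

**Proposition 1.** *Assume (4).*

*(i) The function $\mathbb E\,e^{sS}$ has no zero in the complex disc $|s|\le(1-\varepsilon)d/\ln m$. On this disc, and for $0\le s\le\delta d$,*

$$
K(s)=\Lambda(s)+O(|s|/d).
$$

*(ii) For all $k\ge2$, with constants independent of $k$,*

$$
\left|\kappa_k-\frac1k\frac{\mathrm d^{k-2}}{\mathrm dv^{k-2}}g(v)^k\Big|_{v=0}\right|\le C\,k!\left[\frac1{(\delta d)^k}+e^{-cn}\Big(\frac{\ln m}{(1-\varepsilon)d}\Big)^k\right].\tag{7}
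$$

*(iii) The radius in (i) is asymptotically sharp: as $n\to\infty$,*

$$
\limsup_{k\to\infty}\Big(\frac{|\kappa_k|}{k!}\Big)^{1/k}=(1+o(1))\frac{\ln m}{d}.
$$

For example, $\kappa_1=\ln(d/n)+O(1/d)$ and, up to errors $O(d^{-k})$,

$$
\kappa_2\approx\frac1{2n^2},\qquad\kappa_3\approx\frac1{n^4}-\frac1{dn^2},\qquad\kappa_4\approx\frac5{n^6}-\frac6{dn^4}+\frac3{d^2n^2}.
$$

The values of $\kappa_1,\kappa_2,\kappa_3$ agree with the expansions of the exact formulas in [4,5,6]. For $m=n$ the main term in (7) is $(-1)^k(2k-3)!/(k!\,n^{2k-2})$. It dominates the error for $k\le c\ln n$. For much larger $k$, (7) serves as an upper bound.

The tails are governed by $I(s)=s\Lambda'(s)-\Lambda(s)$. Integrating $I'=v^2/(2s)$ gives, for $v<m$,

$$
\begin{aligned}I={}&-\frac{v(n-v)}2-\frac{m^2}2\ln\Big(1-\frac vm\Big)-\frac{(2n-m)^2}{2}\ln\Big(1-\frac v{2n-m}\Big)\\&+\frac{n^2}2\ln\Big(1-\frac vn\Big)+d\ln\Big(1-\frac{v^2}{2d}\Big).\end{aligned}\tag{8}
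$$

For $m=n$ and $s\ge2n^2$ it gives $I=\frac{n^2}2\ln(s/n^2)$. Let $Q(x)=\int_x^\infty\phi$.

**Proposition 2.** *Assume (4).*

*(i) Let $-(1-\varepsilon)d/\ln m\le s\le\delta d$. The probability of $S\ge\Lambda'(s)$ if $s\ge0$, and of $S\le\Lambda'(s)$ if $s\le0$, equals*

$$
Q\big(|v|/\sqrt2\big)\,e^{v^2/4-I(s)}\Big(1+O\Big(\frac{1+|v|}n\Big)\Big).\tag{9}
$$

*(ii) For $0\le x\le\delta n$ with the upper sign, and for $0\le x\le(1-\varepsilon)d/(\sqrt2\,n\ln m)$ with the lower sign,*

$$
\mathbb P(\pm X\ge x)=Q(x)\exp\Big(\pm\frac{\gamma_1x^3}6+O\Big(\frac{x^4}{n^2}+\frac{1+x}n\Big)\Big).\tag{10}
$$

*(iii) The distribution function of $X$ differs from that of (3) by $O(n^{-2})$, uniformly on $\mathbb R$.*

By (7), $\gamma_1=-2\sqrt2\,(n^2/d-1)/n+O(n^{-3})$, which is of exact order $1/n$. Hence $Q(x)$ is asymptotically exact for $x=o(n^{1/3})$ and fails at $x\asymp n^{1/3}$. The skewness factor extends the range to $x=o(n^{1/2})$. The Gaussian limit conjectured in [5] is the case of bounded $x$.

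**Proposition 3.** *Let $n\to\infty$ under (4), and let $t=t_n>0$ satisfy $nt\to\infty$.*

*(i) If $\kappa_1+t\le\ln m-\varepsilon$, then*

$$
-\ln\mathbb P(S\ge\kappa_1+t)\sim I(s),\qquad\text{where }\Lambda'(s)=\kappa_1+t.\tag{11}
$$

*(ii) If $t\le(1-\varepsilon)\ln m$, then, with $t_c=d/(2n^2\ln m)$,*

$$
-\ln\mathbb P(S\le\kappa_1-t)\sim J(t)=\begin{cases}n^2t^2,&t\le t_c,\\[1mm]-d\ln\Big(1-\dfrac t{\ln m}\Big)-n^2t_c^2,&t>t_c.\end{cases}\tag{12}
$$

The threshold $t_c$ corresponds to $x\sim d/(\sqrt2\,n\ln m)$, so the range for the lower sign in (10) is asymptotically sharp. For $m=n$ and fixed $0<u\le1/4$, formula (11) becomes

$$
\mathbb P(S\ge\ln n-u)=(2u)^{(1+o(1))n^2/2}.
$$

### 2.2 Hard edge, outliers, and a complex change of variables

We absorb the weight $e^{sS}$ by moving each eigenvalue along the map between two equilibrium measures. What remains is essentially a quadratic form in the fluctuations. For $\beta$-ensembles this method is due to Shcherbina [14] and to Bekerman, Figalli and Guionnet [15]. See [16] for complex potentials. Our map is analytic in $s$, so one identity controls a complex disc, and hence every cumulant.

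There are two difficulties. First, the limiting density at $m=n$ diverges like $w^{-2/3}$ at the origin, where $w\ln w$ is also singular, and the estimates must be uniform as a gap opens. We handle this by showing that the ensemble is strongly log-concave in the fourth roots of the ordered eigenvalues, with a curvature that grows with the rank. For log-concavity of other ordered Coulomb gases, see [17].

Second, an eigenvalue carrying a fraction $u$ of the trace lowers $S$ by about $u\ln m$ and has probability about $(1-u)^d$. It becomes favorable at $s\approx-d/\ln m$. To reach this point we must bound the large eigenvalues with the sharp constant.

## 3 Calculation of Cumulant Generating Function

### 3.1 Unconstrained ensemble and equilibrium measures

As in [3–6], we use the unconstrained ensemble, whose density on $(0,\infty)^m$ is

$$
\frac1{C_m}\exp\Big(-\sum_{i<j}\Omega(x_i,x_j)\Big)\prod_ix_i^\alpha e^{-x_i},\qquad\Omega(x,y)=\ln(x+y)-2\ln|x-y|.\tag{13}
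$$

Write $\sum_ix_i=d\vartheta$. By homogeneity, $d\vartheta$ has the Gamma law of shape $d$. It is independent of the variables $\lambda_i=x_i/(d\vartheta)$, which have the law (1). Unless stated otherwise, $x_1<\dots<x_m$.

For measures of mass $m$ on $(0,\infty)$, put

$$
\theta[\mu]=\int x\,\mathrm d\mu,\qquad T[\mu]=\int x\ln x\,\mathrm d\mu,\qquad S[\mu]=\ln\theta[\mu]-\frac{T[\mu]}{\theta[\mu]},
$$

and, with $\Omega[\mu,\mu']=\iint\Omega\,\mathrm d\mu\,\mathrm d\mu'$,

$$
\mathcal F_s[\mu]=-\tfrac12\Omega[\mu,\mu]+a\int\ln x\,\mathrm d\mu-d\ln\theta[\mu]+sS[\mu].
$$

Both $S[\mu]$ and $\mathcal F_s[\mu]$ are invariant under dilations, and $S=S[\sum_i\delta_{x_i}]$.

For $\iota>0$, let $\Omega_\iota(x,y)=\frac12\ln((x+y)^2+\iota^2)-\ln((x-y)^2+\iota^2)$. Then

$$
0\le\Omega-\Omega_\iota\le\ln\Big(1+\frac{\iota^2}{(x-y)^2}\Big)\tag{14}
$$

and

$$
\Omega_\iota(x,y)=-\ln\iota+\int_0^\infty e^{-\iota t}(\cos tx\cos ty+3\sin tx\sin ty-1)\frac{\mathrm dt}t.
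$$

Thus $\Omega_\iota[\nu,\nu]\ge0$ for compactly supported $\nu$ of total mass zero. Letting $\iota\to0$ gives the same for $\Omega$ whenever the double integral converges absolutely.

For $s\ge0$, define

$$
\ell=n-v,\qquad p=\frac{2d-v^2}{2\ell},\qquad\rho=\frac12\Big(1-\frac{a^2}{\ell^2}\Big),\qquad\tau=\frac v\rho,\qquad B=1-2\rho.
$$

We have $g=\rho/p$ and $\mathrm dp/\mathrm dv=\rho$, while $\rho$ is nonincreasing in $v$. This proves that $v/g(v)$ increases and gives the second formula in (6). If $m=n$ and $s\ge2n^2$, we use instead $p=n$ and $\rho=n^2/s$. In all cases $0\le B<1$ and

$$
\ell\sqrt B=a,\qquad\tau\rho+\ell=n,\qquad\rho(\tau+\ell)=p,\qquad\tau p=s,\qquad\ell p=d-\frac{v^2}2.\tag{15}
$$

Consider the cubic equation

$$
Y(z)=\xi,\qquad Y(z)=\frac{z(z^2-B)}{z^2-1}=z+\frac\rho{z-1}+\frac\rho{z+1}.
$$

Its roots have sum $\xi$ and product $-\xi$. For $\xi>0$ they are $-\zeta$ and $z_\pm$, where $\zeta\in(\sqrt B,1)$ increases with $\xi$ and

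$$
\xi=\frac{\zeta(\zeta^2-B)}{1-\zeta^2},\qquad z_\pm=\frac{\zeta(\rho\pm i\sqrt\Delta)}{1-\zeta^2},\qquad\Delta=\Big(1-\frac B{\zeta^2}\Big)(1-\zeta^2)-\rho^2.\tag{16}
$$

Since $\Delta>0$ at $\zeta^2=(1+B)/2$, we can write $\Delta=(1-\zeta_-^2/\zeta^2)(\zeta_+^2-\zeta^2)$, where

$$
B\le\zeta_-^2<\frac{1+B}2<\zeta_+^2<1,\qquad\zeta_-\zeta_+=\sqrt B.
$$

Let $\xi_\pm$ correspond to $\zeta_\pm$. Define

$$
\mathrm d\mu_s=\frac1\pi\Big(\tau\arg z_++\frac{\ell\operatorname{Im}z_+}{\xi}\Big)\mathrm d\xi\quad\text{on }[\xi_-,\xi_+],\tag{17}
$$

$$
V_s(\xi)=\tau(\xi\ln\xi-\xi)+\ell\xi-a\ln\xi,\qquad U_s(\xi)=V_s(\xi)+\int\Omega(\xi,t)\,\mathrm d\mu_s(t).
$$

We have $\xi_+\le Y(2)<3$, and $|z_+|^2=\xi/\zeta\le C\xi^{2/3}$ on the support. Hence for $s=O(d)$ the density (17) is at most $Cn\xi^{-2/3}$.

**Lemma 1.** *For $s\ge0$, the measure $\mu_s$ has mass $m$ and first moment $p$. The function $U_s$ is constant on $[\xi_-,\xi_+]$, and this constant is its minimum. Moreover,*

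$$
\tau T[\mu_s]+\ell p=d,\qquad S[\mu_s]=\Lambda'(s),\qquad\mathcal F_s[\mu_s]-\mathcal F_0[\mu_0]=\Lambda(s).\tag{18}
$$

*Proof.* Let $z(\xi)$ be the root that tends to $1$ at infinity. The critical values of $Y$ are $\pm\xi_\pm$, and on the negative axis $z(\xi)$ is the simple root $\zeta(-\xi)$. So $z$ is analytic off $[\xi_-,\xi_+]$. It is nonreal for nonreal $\xi$, and $\ln z=\rho/\xi+\rho/\xi^2+O(\xi^{-3})$. Its boundary value from above is therefore $z_-$. On $(\xi_+,\infty)$ it is the smaller positive root. On $(0,\xi_-)$ it is the larger one, since it tends to $\sqrt B$ at the origin.

Put $W(\xi)=\tau\ln z+(\ell z-a)/\xi$. If $B>0$, the pole at $0$ is removable by (15). If $B=0$, then $W=O(|\xi|^{-2/3})$ near $0$. By Cauchy's formula, $W(\xi)=\int(\xi-t)^{-1}\mathrm d\mu_s(t)$. Expanding at infinity gives the mass $\tau\rho+\ell-a=m$ and the first moment $\rho(\tau+\ell)=p$.

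Fix $\xi>0$ and let $f(z)=\tau\ln z+(\ell z-a)/\xi$. The sum and product of the roots give

$$
f(z_+)+f(z_-)+W(-\xi)=\tau\ln\xi+\ell-a/\xi=V_s'(\xi).
$$

Since $U_s'=V_s'-2\operatorname{Re}W(\xi)-W(-\xi)$, we get $U_s'=0$ on the support. Off the support, $U_s'=f(\tilde z)-f(z(\xi))$, where $\tilde z$ is the other positive root. As $f$ increases, $U_s'$ is negative to the left of the support and positive to the right.

The identities $\int\xi U_s'\,\mathrm d\mu_s=0$ and $(x\partial_x+y\partial_y)\Omega=-1$ give the first formula in (18). By (15), $T[\mu_s]/p=v^2/(2s)$, which gives the second (at $s=0$, by continuity).

If $\theta[\mu]=p$, then

$$
\mathcal F_s[\mu]=-\tfrac12\Omega[\mu,\mu]-\int V_s\,\mathrm d\mu+(s-d)\ln p+(\ell-\tau)p.\tag{19}
$$

Take for $\mu$ the dilate of $\mu_{s'}$ with first moment $p$, and put $\nu=\mu-\mu_s$. Then

$$
\mathcal F_s[\mu_{s'}]-\mathcal F_s[\mu_s]=-\int U_s\,\mathrm d\nu-\tfrac12\Omega[\nu,\nu]\le0.
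$$

That is, $\mathcal F_s[\mu_s]\ge\mathcal F_{s'}[\mu_{s'}]+(s-s')\Lambda'(s')$ for all $s,s'\ge0$. Since $\Lambda'$ is continuous, the third formula follows. ∎

### 3.2 Change of variables and cumulant estimates

Let $[w_-,w_+]$ be the support of $\mu_0$. By (4) and (16), $w_+\asymp1$ and $w_-\asymp b^3$. Put

$$
w_i=\frac{x_i}n,\qquad L=\sum_i\delta_{w_i},\qquad\nu=L-\mu_0,\qquad\theta_0=\theta[\mu_0]=\frac dn,\qquad\beta=\frac{|s|}d.
$$

The following lemma is proved in Appendix A.

**Lemma 2.** *There are a constant $\eta>0$ and smooth functions $h_s$ on $(0,\infty)$, analytic in $|s|\le\delta d$ and real for real $s$, with the following properties.*

*(a) We have $|h_s|\le C\beta$ and $|(w\partial_w)^jh_s|\le C_j\beta w^{2/3}$ for $j\ge1$. Also $h_s=0$ for $w\ge w_*:=e^{2\eta}w_+$.*

*(b) The function $h_s$ is real-analytic on $\mathcal N=(e^{-\eta}w_-,e^\eta w_+)$.*

*(c) For $0\le s\le\delta d$, the map $\Psi_s(w)=we^{h_s(w)}$ carries $\mu_0$ to the dilate of $\mu_s$ with first moment $\theta_0$.*

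We measure the fluctuations by

$$
\|\nu\|=\int_{\mathbb R}\Big|\int w^{1/4+i\omega}\,\mathrm d\nu(w)\Big|\frac{\mathrm d\omega}{(1+|\omega|)^{12}},\qquad G^2=n\sum_i\Big(\sqrt{w_i}-\sqrt{e^{\eta/2}w_+}\Big)_+^2,
$$

$$
N_-=\#\{i:w_i\le e^{-\eta}w_-\},\qquad\Theta=d(\vartheta-1-\ln\vartheta),
$$

and set

$$
\Xi=1+\|\nu\|^2+G^2+nb^{5/2}N_-+\Theta,\qquad A=\{w_m\le w_*\}.
$$

For a constant $M\ge1+4w_*$, let $\mathcal I=\{i:m\lambda_i>M\}$. Then $\mathfrak m=\sum_{i\in\mathcal I}\lambda_i$ is the part of the trace carried by large eigenvalues. The next lemma is proved in Appendices B and C.

**Lemma 3.** *We have $\mathbb E\,e^{c\Xi}\le C$ and $\mathbb P(A^c)\le e^{-cn}$. For each $\gamma\in(0,1)$ there is an $M$ such that $\mathbb E(1-\gamma\mathfrak m)^{-d}\le C_\gamma$.*

We now change variables, often dropping the index $s$. Write $\Psi L$ for the image of $L$, and put

$$
k(w,w')=2\ln\frac{\Psi(w)-\Psi(w')}{w-w'}-\ln\frac{\Psi(w)+\Psi(w')}{w+w'},
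$$

$$
R_s[L]=\frac12\iint k\,\mathrm dL\,\mathrm dL+a\int h\,\mathrm dL-n\big(\theta[\Psi L]-\theta[L]\big)+sS[\Psi L].
$$

These expressions are analytic in $s$, with $\ln\Psi=\ln w+h$, because both quotients in $k$ and the ratio $\theta[\Psi L]/\theta[L]$ are $1+O(\beta)$.

For real $s$, the map $\Psi$ is an increasing diffeomorphism of $(0,\infty)$ that preserves $A$. Substitute $w_i\mapsto\Psi(w_i)$ and use $k(w,w)=2\ln\Psi'-h$. This gives

$$
\mathbb E\big[e^{sS}1_{\mathcal E}\big]=\mathbb E\big[e^{R_s[L]}1_{\mathcal E}\big],\qquad\mathcal E\in\{A,A^c\}.\tag{20}
$$

For $0\le s\le\delta d$, Lemmas 1 and 2 give

$$
\theta[\Psi\mu_0]=\theta_0,\qquad S[\Psi\mu_0]=\Lambda'(s),\qquad R_s[\mu_0]=\Lambda(s).\tag{21}
$$

For fixed $n$ we have $|R_s[L]|\le C_n+C\beta d\vartheta$, so the right side of (20) is analytic. Hence (20) and (21) hold for all complex $|s|\le\delta d$.

Define

$$
\pi_i=\frac{\Psi(w_i)}{\theta[\Psi L]}=\lambda_i(1+O(\beta)),\qquad\mathcal B_s=\sum_{i\in\mathcal I}\pi_i\ln(m\lambda_i).
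$$

**Lemma 4.** *For $|s|\le\delta d$, with constants that may depend on $M$,*

$$
R_s[L]=\Lambda(s)-s\mathcal B_s+O(\beta\Xi).
$$

*On $A$ we also have $s\mathcal B_s=O(\beta\Xi)$ and $S[\Psi L]-\Lambda'(s)=O\big(\sqrt{\Xi/d}+\Xi/d\big)$.*

*Proof. Step 1: the quadratic form.* Write $\Psi=e^{h(0)}w+\psi(w)$. By Lemma 2(a), $|(w\partial_w)^j\psi|\le C_j\beta w\min(1,w)^{2/3}$. The two quotients in $k$ differ from $e^{h(0)}$ by

$$
\int_0^1\psi'(uw+(1-u)w')\,\mathrm du\qquad\text{and}\qquad\frac{\psi(w)+\psi(w')}{w+w'}.
$$

Differentiating these shows that every $(w\partial_w)^i(w'\partial_{w'})^jk$ is $O(\beta)$, and that

$$
|(w\partial_w)^i(w'\partial_{w'})^jk|\le C_{ij}\,\beta\,w(w+w')^{-1/3}\qquad(i\ge1).\tag{22}
$$

Let $k^\circ=k(w,w')-k(w,0)-k(0,w')+k(0,0)$. By (22), integrated from $w=0$ when $i=0$, all such derivatives of $k^\circ$ are $O(\beta w^{2/3})$. By symmetry they are $O(\beta\min(1,w,w')^{2/3})$. So $(ww')^{-1/4}k^\circ$ is a Schwartz function of $(\ln w,\ln w')$, with seminorms $O(\beta)$. Since $\nu$ has mass zero, Fourier inversion gives

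$$
\iint k\,\mathrm d\nu\,\mathrm d\nu=\iint k^\circ\,\mathrm d\nu\,\mathrm d\nu=O(\beta\|\nu\|^2).\tag{23}
$$

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,e^\eta w_+]$ and to $0$ beyond $w_*$. In the same way, the integrals of $\chi\Psi$ and $\chi\Psi\ln\Psi$ against $\nu$ are $O(\|\nu\|)$.

*Step 2: the linear term.* The first variation of $R_s$ at $\mu_0$ is

$$
D(w)=\int k(w,t)\,\mathrm d\mu_0(t)+ah-n(\Psi-w)+\frac s{\theta_0}\Psi\Big(1+\frac{T[\Psi\mu_0]}{\theta_0}-\ln\Psi\Big).
$$

For $s\ge0$, the first identity in (18) shows that $D(w)=U_0(w)-U_s(p\Psi(w)/\theta_0)+\text{const}$. Hence $D$ equals a constant $D_0=O(\beta n)$ on the support of $\mu_0$. By analyticity in $w$ and in $s$, this holds on all of $\mathcal N$ and for complex $s$.

If $b>0$ and $w\le w_-$, then (22) gives

$$
|D'(w)|\le C\beta\Big(\int t^{-1/3}\,\mathrm d\mu_0(t)+aw^{-1/3}+n(1+|\ln w|)\Big).
$$

The integral is $O(n\ln(e/b))$. Therefore

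$$
|D(w)-D_0|\le C\beta nb^3\ln(e/b)\le C\beta nb^{5/2}\qquad(w\le w_-).\tag{24}
$$

*Step 3: the case $|\vartheta-1|\le1/2$.* Here $m\lambda_i/w_i\in[2/3,4]$. So $i\in\mathcal I$ implies $w_i>w_*$ and $\Psi(w_i)=w_i$, while $i\notin\mathcal I$ implies $w_i\le3M/2$. Put

$$
T^\flat=T[\Psi L]-\sum_{i\in\mathcal I}w_i\ln(m\lambda_i),\qquad\Upsilon=\sum_{w_i\ge e^\eta w_+}w_i.
$$

Then $\Upsilon^2\le Cn\Upsilon\le CG^2$, and

$$
S[\Psi L]+\mathcal B_s=\ln\theta[\Psi L]-T^\flat/\theta[\Psi L].
$$

By Step 1, both $\theta[\Psi L]-\theta_0$ and $T^\flat-T[\Psi\mu_0]$ are $O(\|\nu\|+\Upsilon)=O(\sqrt\Xi)$. The function $\ln\theta-T/\theta$ is affine in $T$, and $\theta[\Psi L]/\theta_0$ stays in a compact subset of the right half-plane. Its linearization at $(\theta_0,T[\Psi\mu_0])$ thus has error $O(\Xi/d)$. With (21) and (23),

$$
R_s[L]+s\mathcal B_s-\Lambda(s)=\sum_i\Big(D(w_i)-D_0+1_{i\in\mathcal I}\frac s{\theta_0}w_i\ln(m\lambda_i)\Big)+O(\beta\Xi).
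$$

Terms with $w_i\in\mathcal N$ vanish. Those to the left of $\mathcal N$ are bounded by (24). Each term to the right is $O(\beta nw_i)$, because for $i\in\mathcal I$ the added logarithm cancels $-\ln\Psi(w_i)$ up to $O(1)$. So the sum is $O(\beta\Xi)$. On $A$ the set $\mathcal I$ is empty, and the remaining claims follow.

*Step 4: the case $|\vartheta-1|>1/2$.* Here $\Theta\ge cd(1+\vartheta+|\ln\vartheta|)$. The first three terms of $R_s[L]$ are $O(\beta d(1+\vartheta))$. Since $\sum_{i\notin\mathcal I}\lambda_i|\ln(m\lambda_i)|\le1+\ln M$,

$$
S[\Psi L]-\ln m=-\sum_i\pi_i\big(\ln(m\lambda_i)+O(\beta)\big)=-\mathcal B_s+O(1).
$$

Also $\Lambda'(s)=\ln m+O(1)$. This gives the first claim. On $A$ we have $m\lambda_i\le2w_*/\vartheta$, so $\mathcal B_s=O(\Theta/d)$, which gives the other two. ∎

**Proof of Proposition 1(i) and (ii).** Choose $M$ from Lemma 3 with $\gamma=1-\varepsilon/3$. By (20) and Lemmas 3 and 4,

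$$
\mathbb E[e^{sS}1_A]=e^{\Lambda(s)}\big(\mathbb P(A)+O(\beta)\big).
$$

So the conditional generating function $K_A(s)=\ln\mathbb E[e^{sS}\mid A]$ is analytic and satisfies

$$
K_A(s)=\Lambda(s)+O(\beta)\qquad(|s|\le\delta d).\tag{25}
$$

We claim that

$$
\mathbb E[e^{sS}1_{A^c}]=e^{\Lambda(s)}O(e^{-cn})\tag{26}
$$

in both ranges of part (i). For $0\le s\le\delta d$ we have $s\mathcal B_s\ge0$, and (26) follows from the Cauchy-Schwarz inequality. For $|s|\le(1-\varepsilon)d/\ln m$ we have $\beta=o(1)$ and

$$
|s\mathcal B_s|\le(1+C\beta)|s|\,\mathfrak m\ln m\le(1-2\varepsilon/3)\,d\,\mathfrak m.
$$

Since $e^{\gamma d\mathfrak m}\le(1-\gamma\mathfrak m)^{-d}$, Hölder's inequality applied to $e^{|s\mathcal B_s|}$, $e^{C\beta\Xi}$ and $1_{A^c}$ gives (26).

It follows that there are no zeros in these ranges, and that $K-K_A=O(e^{-cn})$ there. This difference vanishes at $0$, so the Schwarz lemma shows that it is also $O(\beta)$. This proves (i).

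Cauchy's estimates for $K_A-\Lambda$ and $K-K_A$, each on its own disc, bound $|\kappa_k-\Lambda^{(k)}(0)|$ by the right side of (7). Lagrange inversion of (5) gives $[s^k]v^2=\frac2k[v^{k-2}]g^k$. By (6), $\Lambda^{(k)}(0)$ is the stated main term. ∎

### 3.3 Derivation of tail formulas

We use Cramér's exponential tilting and Esseen's smoothing inequality [18, Chs. V and VIII]. The latter concerns a distribution function $F$ and a function $\tilde F$ of bounded variation with the same limits at $\pm\infty$ and a bounded derivative. If $f,\tilde f$ are their Fourier-Stieltjes transforms, then for every $T>0$,

$$
\sup|F-\tilde F|\le C\int_{-T}^T\frac{|f(t)-\tilde f(t)|}{|t|}\,\mathrm dt+\frac{C\sup|\tilde F'|}T.
$$

**Proof of Proposition 2.** (i) Let $\mathbb E_s$ be the expectation under the law tilted by $e^{sS}1_A$, and put $Z=(S-\Lambda'(s))/\sqrt{\Lambda''(s)}$. We have $\Lambda''\asymp1/d$ and $\Lambda'''=O(d^{-2})$, and (25) gives $(K_A-\Lambda)'=O(1/d)$. Hence

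$$
\mathbb E_se^{itZ}=\exp\Big(-\frac{t^2}2+O\Big(\frac{|t|+|t|^3}n\Big)\Big),\qquad|t|\le cn.
$$

By Esseen's inequality, the distribution function of $Z$ is within $O(1/n)$ of the Gaussian one. Let $s\ge0$ and $y=s\sqrt{\Lambda''(s)}=v/\sqrt2$. Then

$$
\begin{aligned}\mathbb P(S\ge\Lambda'(s),A)&=\mathbb P(A)\,e^{K_A(s)-s\Lambda'(s)}\,\mathbb E_s\big[e^{-yZ}1_{Z\ge0}\big]\\&=\mathbb P(A)\,e^{-I(s)+O(\beta)}\big(e^{y^2/2}Q(y)+O(1/n)\big).\end{aligned}
$$

By (26), the event $A^c$ contributes $e^{-I(s)}O(e^{-cn})$. Since $e^{y^2/2}Q(y)\asymp1/(1+y)$ and $\beta\asymp y/n$, we obtain (9). The case $s\le0$ is the same with $-Z$ in place of $Z$.

(ii) Apply (i), with $\varepsilon/2$, at the point where $\Lambda'(s)=\kappa_1\pm x\sqrt{\kappa_2}$. Put $x'=\sqrt2\,n(\Lambda'(s)-\Lambda'(0))$. Proposition 1 gives $x'=\pm x+O(1/n)$. If $x'$ has the wrong sign, then $x=O(1/n)$ and both sides of (10) are $1/2+O(1/n)$. Otherwise, use the Taylor expansions

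$$
\frac v{\sqrt2}=x'\Big(1+O\Big(\frac{|x'|}n\Big)\Big),\qquad I=\frac{x'^2}2-\frac{\gamma_1x'^3}6+O\Big(\frac{x'^4}{n^2}+\frac{|x'|^3}{n^3}\Big).
$$

The logarithmic derivative of $e^{y^2/2}Q(y)$ is $O(1/(1+y))$, and (10) follows.

(iii) The first three derivatives of $K_A-K$ at $0$ are $O(e^{-cn})$, and $K_A^{(4)}=O(d^{-3})$. So for $|t|\le cn$,

$$
\mathbb E[e^{itX}\mid A]=\exp\Big(-\frac{t^2}2+\frac{\gamma_1(it)^3}6+O\Big(\frac{|t|+t^4}{n^2}\Big)\Big).\tag{27}
$$

For the larger frequencies, fix $\delta_1>0$, and let $y\ge\delta_1d$ and $0<u\le\delta d$. The argument for (20) also gives

$$
\mathbb E[e^{iyS}1_A]=\mathbb E\big[\exp\big(R_{iu}[L]+i(y-u)S[\Psi_{iu}L]\big)1_A\big].
$$

We have $\operatorname{Re}\Lambda(iu)\le0$ and $\operatorname{Im}\Lambda'(iu)\ge cu/d$. The function $S[\Psi_sL]-\Lambda'(s)$ is real at $s=0$. So Lemma 4 and the Schwarz lemma give

$$
\operatorname{Im}S[\Psi_{iu}L]\ge\frac ud\Big(c-\frac{C\Xi}d\Big)\quad\text{on }A.
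$$

Take $u=c_1d^2/y$, with $c_1$ small in terms of $\delta_1$. The integrand then has modulus at most $\exp(-cc_1d+Cc_1\Xi/\delta_1)$. By Lemma 3, $\mathbb E[e^{iyS}1_A]=O(e^{-c'd})$ for some $c'>0$. Combining this with (27), Esseen's inequality at $T=n^2$, and $\mathbb P(A^c)\le e^{-cn}$ proves (iii). ∎

For the far upper tail we need a rougher estimate on a longer segment. It is proved in Appendix D.

**Lemma 5.** *For $0\le s\le2d/\varepsilon$, we have $K(s)=\Lambda(s)+O(n\ln n)$.*

**Proof of Proposition 3.** It suffices to argue along subsequences.

(i) If $t\to0$, the claim follows from (9), since $I\asymp v^2\to\infty$. Suppose that $t$ is bounded below, so that $I(s)$ is of order $n^2$. By (6), $\Lambda'(\infty)=\ln m$ and $\ln m-\Lambda'(s)\le m^2/(2s)$. Hence $s\le d/\varepsilon$. Chernoff's bound and Lemma 5 give

$$
\mathbb P(S\ge\Lambda'(s))\le e^{-I(s)+O(n\ln n)}.
$$

Let $y=n^{7/4}$ and tilt the law by $e^{(s+y)S}$. In the range of Lemma 5, $\Lambda''=\frac12(\tau+\ell)^{-2}\asymp n^{-2}$. So Chernoff's bound with parameters $\pm y$ shows that $\Lambda'(s)\le S\le\Lambda'(s+2y)$ with tilted probability $1-o(1)$. Therefore

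$$
\mathbb P(S\ge\Lambda'(s))\ge\tfrac12e^{K(s+y)-(s+y)\Lambda'(s+2y)}=e^{-I(s)+O(y)}.
$$

(ii) Fix a small $\varepsilon'>0$. For $t\le(1-\varepsilon')t_c$, use (10). For larger $t$ we prove bounds that match $J(t)$ within a factor $1+O(\varepsilon')+o(1)$, and then let $\varepsilon'\to0$.

*Upper bound on the probability.* If $t=o(\ln m)$, Chernoff's bound at $s=-(1-\varepsilon')d/\ln m=-2(1-\varepsilon')n^2t_c$ gives

$$
-\ln\mathbb P(S\le\kappa_1-t)\ge2(1-\varepsilon')n^2t_ct-(1+o(1))(1-\varepsilon')^2n^2t_c^2,
$$

as required. Now let $t/\ln m\to u>0$. Since $\ln m-S\le\ln M+\mathfrak m\ln m$, the event forces $\mathfrak m\ge u-o(1)$. By Lemma 3 with $\gamma=1-\varepsilon'$, its probability is at most $C_\gamma(1-\gamma u+o(1))^d$.

*Lower bound on the probability.* Put

$$
t'=(1-2\varepsilon')t_c,\qquad u=(1+\varepsilon')\frac{t-t'}{\ln m}.
$$

Use unordered variables, and factor (13) as the density of the ensemble of dimensions $(m-1,n-1)$ times

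$$
\frac{C_{m-1}}{C_m}\,x_m^\alpha e^{-x_m}\prod_{j<m}\frac{(x_m-x_j)^2}{x_m+x_j}.
$$

By (B.2) below, $C_m/C_{m-1}\le m\Gamma(n-\frac12)$. Let $\theta'$ and $S'$ be the trace and the entropy of the smaller ensemble. They are independent. Consider the event

$$
\theta'-(1-u)d\in[0,1],\qquad x_m-ud\in[0,1],\qquad S'\le\kappa_1-t'.
$$

On this event $u'=x_m/(x_m+\theta')=u+O(1/d)$ and $\ln(1/u')=O(\ln\ln m)$. Hence

$$
S\le(1-u')S'+u'\ln(e/u')\le\kappa_1-t'-(1-o(1))u\ln m\le\kappa_1-t.
$$

The trace $\theta'$ has the Gamma law of shape $d-n+\frac12$, so its constraint has probability $(1-u)^de^{ud+O(n\ln n)}$. The integral of $\ln|x_m-x_j|$ over any unit interval is at least $-2$. So Jensen's inequality bounds the integral over $x_m$ below by $e^{-ud-O(n\ln n)}$. Finally, $\mathbb ES'=\kappa_1+O(1/n)$, and (10) applies to $S'$. Together these give

$$
-\ln\mathbb P(S\le\kappa_1-t)\le-d\ln(1-u)+(1+o(1))n^2t'^2+O(n\ln n).
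$$

Since $n\ln n=o(n^2t_c^2)$, this is the required bound. ∎

**Proof of Proposition 1(iii).** By part (i), the Taylor series of $K$ has radius at least $(1-o(1))d/\ln m$. Suppose that along a subsequence the radius exceeds $(1+2\varepsilon)d/\ln m$. Then

$$
f_n(z)=\frac1dK\Big(\frac{zd}{\ln m}\Big)-z
$$

is analytic for $|z|<1+2\varepsilon$. It satisfies $f_n(0)=0$, and $\operatorname{Re}f_n(z)\le|z|$ because $0\le S\le\ln m$. By the Borel-Carathéodory inequality, the family is locally bounded. Part (i) gives $f_n\to0$ for $|z|<1$, so Vitali's theorem gives $f_n(-1-\varepsilon)\to0$. However, (12) with $t=u\ln m$ gives

$$
\liminf f_n(-1-\varepsilon)\ge(1+\varepsilon)u+\ln(1-u),
$$

which is positive for small $u$. This is a contradiction. ∎

## Appendix A: Transport Map

We prove Lemma 2. Put $\varkappa=n^2/\ell^2=1+O(\beta)$, so that $B=\varkappa b^2$. In the coordinate $r=\zeta/\sqrt\varkappa$,

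$$
\xi=\varkappa^{3/2}w_s(r),\qquad w_s(r)=\frac{r(r^2-b^2)}{1-\varkappa r^2}.
$$

The edges are $r_-(s)=b/\zeta_+$ and $r_+(s)=\zeta_+/\sqrt\varkappa$. Write $r_\pm=r_\pm(0)$. The function $\zeta_+$ is analytic in $B$ near $[0,(1-c_0)^2]$. By compactness,

$$
\tfrac12\le r_+^2\le1-c,\qquad r_+-r_-\ge c,\qquad r_-\ge(1+c)b.
$$

Let $\mathcal D$ be the union of the discs $|r-r_0|<\eta_0r_0$ over $r_0\in(r_-,r_+)$. The constant $\eta_0$ is small, and we shrink it finitely many times. The set $\mathcal D$ is convex, and $b\le C|r|$ on it.

By (16) and (17),

$$
\frac{\mathrm d\mu_s}{\mathrm dr}=\frac n\pi\frac{\sqrt\Delta}{1-\zeta^2}\Big(1+\frac{2r^2}{r^2-b^2}+\frac{2\zeta^2}{1-\zeta^2}\Big)\Big(1+\frac\tau\ell(\zeta^2-B)\frac{\arctan(\sqrt\Delta/\rho)}{\sqrt\Delta}\Big).
$$

The last quotient is analytic in $\Delta$ near $[0,1]$, and $\tau/\ell=O(\beta)$. Hence

$$
\frac{\mathrm d\mu_s}{\mathrm dr}=n\sqrt{\Big(1-\frac{r_-(s)^2}{r^2}\Big)\Big(1-\frac{r^2}{r_+(s)^2}\Big)}\;\Phi_s(r).\tag{A.1}
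$$

Here $\Phi_s(r)$ is analytic for $r\in\mathcal D$ and $|s|\le\delta d$, with $|\Phi_0|\asymp1$ and $\Phi_s/\Phi_0=1+O(\beta|r|^2)$.

*Matching the edges.* Put $E(r)=r(j_0+j_1r^2)^{-1/2}$, where $j_0+j_1r_\pm^2=r_\pm^2/r_\pm(s)^2$. For the lower edge the right side is $1+O(\beta b^2)$, and is read as $1$ if $b=0$. For the upper edge it is $1+O(\beta)$. Thus $j_0=1+O(\beta b^2)$ and $j_1=O(\beta)$.

Substituting $E(r)$ for $r$ turns the two factors under the root in (A.1) into

$$
\frac{j_0}{j_0+j_1r_-^2}\Big(1-\frac{r_-^2}{r^2}\Big)\qquad\text{and}\qquad\frac{j_0}{j_0+j_1r^2}\Big(1-\frac{r^2}{r_+^2}\Big).
$$

Let $\varrho=\mathrm d\mu_0/\mathrm dr$. The pullback of $\mu_s$ by $E$ therefore has density $\varrho(1+f)$, where $f$ is analytic in $(r,s)$ and $|f|\le C\beta|r|^2$. The masses agree, so $\int f\varrho\,\mathrm dr=0$ for $s\ge0$, and hence for all $s$.

*Matching the densities.* We use Moser's flow [19]. Put

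$$
F(r)=\frac1{\varrho(r)}\int_{r_-}^rf\varrho=\frac1{\varrho(r)}\int_{r_+}^rf\varrho.
$$

The square roots cancel at each nonzero edge, so $F$ is analytic on $\mathcal D$ and vanishes at the edges. On the segment from the nearer edge to $r$ we have $|\varrho(t)|\le C|\varrho(r)|$. Hence $|F|\le C\beta|r|^3$.

The flow $\dot r=-F(r)/(1+uf(r))$, $0\le u\le1$, therefore exists on a smaller $\mathcal D$. Its time-one map $\tilde r$ is analytic in $(r,s)$ and satisfies $\tilde r=r(1+O(\beta|r|^2))$. For real $s$, the continuity equation shows that it carries $\varrho$ to $\varrho(1+f)$.

Put $\tilde h=\ln\big(w_s(E(\tilde r))/w_0(r)\big)$, which is $O(\beta|r|^2)$. On $\mathcal D$ we have $|w_0(r)|\asymp|r|^3$ and $|rw_0'/w_0|\asymp1$. Regard $\tilde h$ as a function of $w=w_0(r)$. For a small constant $\eta$, Cauchy's estimates give

$$
|(w\partial_w)^j\tilde h|\le C_j\beta w^{2/3}\quad\text{on }(e^{-2\eta}w_-,e^{2\eta}w_+),\qquad j\ge0.
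$$

Take cutoffs with bounded derivatives in $\ln w$. Let $\chi_1$ equal $1$ on $\mathcal N$ and vanish outside the interval above. Let $\chi_2$ equal $1$ on $(0,e^\eta w_+]$ and vanish beyond $w_*$. Then

$$
h_s=\chi_1\tilde h+\chi_2\ln(\varkappa^{3/2}\theta_0/p)
$$

has properties (a) to (c), since the logarithm is $O(\beta)$ and produces the required dilation. ∎

## Appendix B: Spectral Moments

**Lemma 6.** *For $\operatorname{Re}q=1/4$,*

$$
\Big|\mathbb E\sum_iw_i^q-\int w^q\,\mathrm d\mu_0\Big|\le C|q|^{10}.\tag{B.1}
$$

*Moreover, $\mathbb Ew_m\le w_++o(1)$. If $a\ge n^{1/5}$, then $\mathbb E\,\#\{i:w_i<e^{-\eta/2}w_-\}\le C/n$.*

*Proof. Step 1: contour integrals.* By Schur's identity, $\prod_{i<j}\frac{x_j-x_i}{x_j+x_i}$ is the Pfaffian of the matrix $\big(\frac{x_j-x_i}{x_j+x_i}\big)$, bordered by ones if $m$ is odd. Its use for this ensemble is standard [3,20]. Integrating the Pfaffian term by term and applying the identity again gives, for $\operatorname{Re}t_j>0$,

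$$
\int_{x_1<\dots<x_m}\det\big(x_i^{t_j-1}\big)\prod_{i<j}\frac{x_j-x_i}{x_j+x_i}\,e^{-\sum x_i}\,\mathrm dx=\prod_j\Gamma(t_j)\prod_{i<j}\frac{t_j-t_i}{t_j+t_i}.\tag{B.2}
$$

For $t_j=\alpha+j$ this is $C_m/m!$. Multiplying the determinant by $\sum_ix_i^q$ gives the sum of the $m$ determinants with one $t_j$ replaced by $t_j+q$. Hence, for $\operatorname{Re}q>-t_1$, the residue theorem gives

$$
\mathbb E\sum_ix_i^q=\frac1{2\pi iq}\oint\Big(1+\frac q{2z}\Big)\frac{\Pi(z+q)}{\Pi(z)}\,\mathrm dz,\qquad\Pi(z)=\Gamma(z)\prod_j\frac{z-t_j}{z+t_j}.\tag{B.3}
$$

The contour encloses the $t_j$ and no pole of $\Pi(z+q)$.

Now take $s=0$, so that $B=b^2$. Let $\mathcal C$ be the closed curve traced by $z_\pm$, positively oriented. Integration by parts in (17) gives

$$
\int w^q\,\mathrm d\mu_0=\frac n{2\pi iq}\oint_{\mathcal C}Y(z)^q\,\mathrm dz.\tag{B.4}
$$

By (16), on $\mathcal C$ we have $Y(z)\asymp|z|^3$ and $\operatorname{Re}z\asymp|z|\ge cb$. For $b>0$ the curve crosses the real axis once in $(0,b)$ and once in $(1,\infty)$.

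The curve stays away from the pole $1$, and $Y'=O(|z|^2)$ near it, while $Y\le0$ on $[b,1)$. It follows that $\operatorname{dist}(z,[b,1])\ge c|z|$ on $\mathcal C$. Also, $\mathcal C$ lies on the quartic $\rho|z-1|^{-2}+\rho|z+1|^{-2}=1$, so its length within $|z|\le t$ is $O(t)$.

Suppose that $\operatorname{Re}z\ge0$, $|z|\ge1$ and $\operatorname{dist}(z,[a,n])\ge c|z|$. Stirling's formula and a Riemann sum estimate give

$$
\frac{\Pi'}\Pi(z)=\ln z+\int_a^n\Big(\frac1{z-t}-\frac1{z+t}\Big)\mathrm dt+O(|z|^{-1})=\ln\big(nY(z/n)\big)+O(|z|^{-1}).
$$

The main term has derivative $O(1/|z|)$. If the segment $[z,z+q]$ lies in this region and $1/16\le|q|^2\le C|z|$, the integrand of (B.3) is therefore

$$
\big(nY(z/n)\big)^q\big(1+O(|q|^2/|z|)\big).\tag{B.5}
$$

*Step 2: the case $a\ge n^{1/5}$.* For $1/4\le|q|\le n^{1/10}$, use the contour $n\mathcal C$. Then

$$
\mathbb E\sum_iw_i^q-\int w^q\,\mathrm d\mu_0=O\Big(|q|\oint_{\mathcal C}Y^{\operatorname{Re}q}\frac{|\mathrm dz|}{|z|}\Big).
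$$

For $\operatorname{Re}q=1/4$ this is $O(|q|)$. For $|q|>n^{1/10}$, and for any $a$, (B.1) follows from the trivial bound $O(n)$. For $q=\pm n^{1/10}$ we obtain $\mathbb E\sum_i(w_i/w_\pm)^q\le Cn$, which gives the last two claims of the lemma.

*Step 3: the exponent $q=1/4$, for any $a$.* In (B.3) use the boundary of the half-disc $\operatorname{Re}z\ge0$, $|z|\le2n$, and deform the contour in (B.4) accordingly. On this contour $|nY(z/n)|\le C|z|$.

For $|z|\le1$ both integrands are bounded, because the product in $\Pi$ has modulus $1$ on the imaginary axis and at most $1$ to its right. Elsewhere (B.5) applies. The total error is

$$
O\Big(n^{-1/4}\Big(1+\int_1^{2n}t^{-3/4}\,\mathrm dt\Big)\Big)=O(1).
$$

*Step 4: the case $a<n^{1/5}$.* Condition on $x_1=t$. The density of $(x_2,\dots,x_m)$, relative to the ensemble of dimensions $(m-1,n)$, is proportional to

$$
\prod_{j\ge2}\frac{(1-t/x_j)_+^2}{1+t/x_j},
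$$

which increases in each variable. Since $\partial_x\partial_y\Omega<0$, the ordered density $P$ of the smaller ensemble satisfies $P(x\vee y)P(x\wedge y)\ge P(x)P(y)$. Under such a density, increasing functions are positively correlated (the FKG inequality [21]). So $(x_2,\dots,x_m)$ stochastically dominates the smaller ensemble.

Iterate this up to $a'=\lceil n^{1/5}\rceil$, and mark the ensemble of dimensions $(n-a',n)$ by primes. Pad its ordered eigenvalues with initial zeros. By Strassen's theorem [22], there is a coupling with $w_i\ge w_i'$ for all $i$. The function $u\mapsto u^{4q}$ is $4|q|$-Lipschitz, so

$$
\Big|\mathbb E\sum_i(w_i^q-w_i'^{\,q})\Big|\le4|q|\,\mathbb E\sum_i\big(w_i^{1/4}-w_i'^{\,1/4}\big).\tag{B.6}
$$

At fixed $n$, the derivative of (B.4) in $B=b^2$ is

$$
-\frac n{2\pi i}\oint_{\mathcal C}\frac{Y^q}{z^2-b^2}\,\mathrm dz=O(nb^{-1/4}).
$$

Hence $\int w^q\,\mathrm d(\mu_0-\mu_0')=O(n(a'/n)^{7/4})=O(1)$. With Step 3, this shows that (B.6) is $O(|q|)$. Step 2 for the primed ensemble now gives (B.1).

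Finally,

$$
\mathbb E(w_m-w_m')\le\mathbb E\sum_i(w_i-w_i')=\frac{a'^2-a^2}{2n}=o(1),
$$

and $w_+$ is continuous in $b$. So $\mathbb Ew_m\le w_++o(1)$. ∎

## Appendix C: Concentration Estimates

We prove Lemma 3. We use the Gaussian concentration inequality for strongly log-concave measures [23]. Let a probability density on an open convex set be proportional to $e^{-H}$, with $\operatorname{Hess}H\ge\operatorname{diag}(c_j)$ and $c_j>0$. If $F$ is Lipschitz and $\sum_j(\partial_jF)^2/c_j\le\sigma^2$, then

$$
\mathbb P(F\ge\mathbb EF+t)\le e^{-t^2/(2\sigma^2)},\qquad t\ge0.\tag{C.1}
$$

*Convexity.* Let $0<r\le1/2$ and $y_j=\ln x_j$. In the ordered coordinates $x_j^r$, the density (13) is proportional to $e^{-H}$, where

$$
H=\sum_j\big(x_j-(\alpha+1-r)y_j\big)+\sum_{i<j}\big(P(y_j-y_i)-y_j\big),\qquad P(y)=\ln\frac{1+e^{-y}}{(1-e^{-y})^2}.
$$

Write $f=-P'=f_1+f_2$, with $f_1=2/(e^y-1)$ and $f_2=1/(e^y+1)$. Then $P''=f+f_1^2/2-f_2^2$ and $f_1(\frac12-f_2)=f_2$. Hence

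$$
P''-\tfrac12f-\tfrac12f^2=\tfrac32f_2(1-f_2)\ge0,
$$

and so $P''-rf\ge f^2/2$.

Along a straight line in these coordinates, $\ddot y_j=-r\dot y_j^2$. With $t=\dot y_j-\dot y_i$, the second derivative of a pair term is

$$
(P''-rf)t^2+2rft\,\dot y_j+r\dot y_j^2\ge r(1-2r)\dot y_j^2.
$$

Therefore

$$
\ddot H\ge\sum_j\Big[(1-r)x_j+r\big(a+\tfrac12-r\big)+r(1-2r)(j-1)\Big]\dot y_j^2.
$$

For $r=1/2$ the bracket is at least $x_j/2$. For $r=1/4$ it is at least $\frac34x_j+\frac1{16}(a+j)\ge\frac14\sqrt{x_j(a+j)}$. Thus

$$
\operatorname{Hess}H\ge2\,\mathrm{Id}\quad\text{in the coordinates }\sqrt{x_j},\tag{C.2}
$$

$$
\operatorname{Hess}H\ge\operatorname{diag}\big(\sqrt{n(a+j)}\big)\quad\text{in the coordinates }w_j^{1/4}.\tag{C.3}
$$

By Hölder's inequality, it suffices to bound an exponential moment of each term of $\Xi$.

*The term $\|\nu\|^2$.* We have $\sum_{j\le m}(nj)^{-1/2}\le2$. By (C.3), a function that is $1$-Lipschitz in each $w_j^{1/4}$ therefore satisfies (C.1) with $\sigma^2=2$. So $\sum_iw_i^q$ has standard deviation $O(|q|)$ when $\operatorname{Re}q=1/4$, and (B.1) gives $\mathbb E\|\nu\|\le C$. The function $\|\nu\|$ is itself $C$-Lipschitz in each $w_j^{1/4}$. Hence $\mathbb E\,e^{c\|\nu\|^2}\le C$.

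*The term $G^2$.* By Lemma 6 and (C.2),

$$
\mathbb P\Big(\sqrt{x_m}\ge\sqrt{ne^{\eta/2}w_+}+t\Big)\le e^{-(c\sqrt n+t)^2}.
$$

This gives $\mathbb P(A^c)\le e^{-cn}$ and $\mathbb EG^2\le C$. The function $G$ is $1$-Lipschitz in the vector $(\sqrt{x_j})$. So $\mathbb P(G\ge C+t)\le e^{-t^2}$, and

$$
\mathbb E\,e^{\gamma'G^2}\le C_{\gamma'}\qquad\text{for every }\gamma'<1.\tag{C.4}
$$

*The term $nb^{5/2}N_-$.* It is at most $1$ if $a<n^{1/5}$. Otherwise put

$$
G_-^2=\sqrt{na}\sum_i\big((e^{-\eta/2}w_-)^{1/4}-w_i^{1/4}\big)_+^2.
$$

Lemma 6 gives $\mathbb EG_-^2\le C$. By (C.3), $G_-$ satisfies (C.1) with $\sigma^2=1$. Since $G_-^2\ge cnb^2N_-$, the required bound follows.

*The term $\Theta$.* The Gamma integral and Stirling's formula give $\mathbb E\,e^{\Theta/2}\to\sqrt2$.

*The mass of the large eigenvalues.* Fix $\gamma<\gamma'<1$. If $\vartheta\ge1$, then each $i\in\mathcal I$ has $x_i\ge Mn/2$. For large $M$ this implies $\gamma'G^2\ge\gamma d\vartheta\,\mathfrak m$. The variables $\vartheta$ and $\mathfrak m$ are independent, and increasing functions of $\vartheta$ are positively correlated. So (C.4) gives

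$$
C_{\gamma'}\ge\mathbb E\big[e^{\gamma d\vartheta\mathfrak m}1_{\vartheta\ge1}\big]\ge\mathbb P(\vartheta\ge1)\,\mathbb E(1-\gamma\mathfrak m)^{-d}.
$$

Since $\mathbb P(\vartheta\ge1)\to1/2$, the lemma follows. ∎

## Appendix D: Generating Function at Large Positive Arguments

We prove Lemma 5. In its range $\tau,\ell=O(n)$, $\tau+\ell\ge n$ and $p\asymp n$. With $\theta=\sum_i\xi_i$, put

$$
Z_s=\int_{(0,\infty)^m}\exp\Big(-\sum_{i<j}\Omega(\xi_i,\xi_j)-\frac dp\,\theta+sS\Big)\prod_i\xi_i^\alpha\,\mathrm d\xi=\Big(\frac pd\Big)^dC_m\,e^{K(s)}.
$$

We show that

$$
\ln Z_s=\mathcal F_s[\mu_s]+d\ln p-d+O(n\ln n).\tag{D.1}
$$

Subtracting the case $s=0$ and using (18) then proves the lemma.

*Lower bound.* Apply Jensen's inequality with the $\xi_i$ independent of law $\mu_s/m$. Their density is at most $C\xi^{-2/3}$ on $[0,3]$. So the entropy of this product law, the missing diagonal terms, and the replacement of $\alpha$ by $a$ each contribute $O(n)$.

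The quantity $S-\ln m$ is a smooth function of two sample means of bounded variables, except on the exponentially unlikely event $\theta<p/2$. Hence $S$ has mean $S[\mu_s]+O(1/n)$. This gives the lower bound in (D.1).

*Upper bound.* Under the integrand of $Z_s$, the trace $\theta$ has a Gamma law with mean $p$ and variance $p^2/d=O(1)$. Restricting to $|\theta-p|\le C$ therefore loses at most a factor $2$. On this set $\sum_i\xi_i\ln\xi_i=\theta(\ln\theta-S)=O(n\ln n)$. So the logarithm of the integrand is

$$
-\sum_{i<j}\Omega(\xi_i,\xi_j)-\sum_i\Big(V_s(\xi_i)+\tfrac12\ln\xi_i\Big)+s\ln p+(\ell-\tau)p-d+O(n\ln n).
$$

Take $\iota=n^{-4}$. By (14) and $\ln(1+u^2)\le C|u|^{1/4}$, we have $\int(\Omega-\Omega_\iota)(\xi,t)\,\mathrm d\mu_s(t)\le C$ for every $\xi$. The positivity of $\Omega_\iota$, applied to $\sum_i\delta_{\xi_i}-\mu_s$, now gives

$$
\sum_{i<j}\Omega(\xi_i,\xi_j)\ge\sum_i\int\Omega(\xi_i,t)\,\mathrm d\mu_s(t)-\tfrac12\Omega[\mu_s,\mu_s]-\tfrac12\sum_i\ln(1+2\xi_i)-O(n\ln n).
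$$

By Lemma 1, $m\min U_s=\Omega[\mu_s,\mu_s]+\int V_s\,\mathrm d\mu_s$. Together with (19), this bounds $\ln Z_s$ by the right side of (D.1) plus

$$
m\ln\int_0^\infty\xi^{-1/2}(1+2\xi)^{1/2}e^{-(U_s(\xi)-\min U_s)}\,\mathrm d\xi.
$$

The last integral is bounded, because $U_s'\ge cn$ for $\xi\ge C$. This proves (D.1). ∎

## References

1. Hall, M.J.W.: Random quantum correlations and density operator distributions. Phys. Lett. A 242, 123 (1998)
2. Sommers, H.-J., Życzkowski, K.: Statistical properties of random density matrices. J. Phys. A 37, 8457 (2004)
3. Sarkar, A., Kumar, S.: Bures-Hall ensemble: spectral densities and average entropies. J. Phys. A 52, 295203 (2019)
4. Wei, L.: Proof of Sarkar-Kumar's conjectures on average entanglement entropies over the Bures-Hall ensemble. J. Phys. A 53, 235203 (2020)
5. Wei, L.: Exact variance of von Neumann entanglement entropy over the Bures-Hall measure. Phys. Rev. E 102, 062128 (2020)
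6. Wei, L.-F., Huang, Y., Wei, L.: Skewness of von Neumann entropy over Bures-Hall random states. arXiv:2506.06663
7. Wei, L.-F., Huang, Y., Wei, L.: Spectral moments of Bures-Hall ensemble and applications to entanglement entropy. arXiv:2602.00955
8. Huang, Y., Wei, L.-F., Wei, L., Forrester, P.J.: Difference equations of average entropies. arXiv:2608.27829
9. Huang, Y., Wei, L.: Cumulant structures of entanglement entropy. arXiv:2502.05371
10. Sohail, Wei, L.: Average entropy of Bogoliubov-Kubo-Mori random state ensemble. arXiv:2606.17960
11. Nadal, C., Majumdar, S.N., Vergassola, M.: Statistical distribution of quantum entanglement for a random bipartite state. J. Stat. Phys. 142, 403 (2011)
12. Facchi, P., Florio, G., Parisi, G., Pascazio, S., Yuasa, K.: Entropy-driven phase transitions of entanglement. Phys. Rev. A 87, 052324 (2013)
13. Borot, G., Nadal, C.: Purity distribution for generalized random Bures mixed states. J. Phys. A 45, 075209 (2012)
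14. Shcherbina, M.: Change of variables as a method to study general β-models: bulk universality. J. Math. Phys. 55, 043504 (2014)
15. Bekerman, F., Figalli, A., Guionnet, A.: Transport maps for β-matrix models and universality. Commun. Math. Phys. 338, 589 (2015)
16. Guionnet, A., Kozlowski, K., Little, A.: Asymptotic expansion of the partition function for β-ensembles with complex potentials. arXiv:2411.10610
17. Baslingker, J., Krishnapur, M., Madiman, M.: Log-concavity in one-dimensional Coulomb gases and related ensembles. arXiv:2412.15116
18. Petrov, V.V.: Sums of Independent Random Variables. Springer (1975)
19. Moser, J.: On the volume elements on a manifold. Trans. Amer. Math. Soc. 120, 286 (1965)
20. Forrester, P.J., Kieburg, M.: Relating the Bures measure to the Cauchy two-matrix model. Commun. Math. Phys. 342, 151 (2016)
21. Karlin, S., Rinott, Y.: Classes of orderings of measures and related correlation inequalities I. J. Multivariate Anal. 10, 467 (1980)
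22. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. 36, 423 (1965)
23. Bobkov, S.G., Ledoux, M.: From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities. Geom. Funct. Anal. 10, 1028 (2000)
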